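# Regret Lower Bounds and Optimality of PM-DMED in Finite Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic partial monitoring, a learner has to find the action of least expected loss from signals that reveal only part of each outcome. Komiyama, Honda and Nakagawa (2015) proposed the algorithm PM-DMED and conjectured that it attains their logarithmic regret lower bound. They also asked whether the hinge discount, which they added to obtain a proof, is essential.

We disprove the conjecture. Whenever a suboptimal action can look optimal from its own signals, adding publicly visible outcomes of zero loss leaves the lower bound unchanged, yet pushes the regret of PM-DMED above any prescribed power of $\log T$. In a three-action game, the regret is $T\exp(-\Theta(\sqrt{\log T}))$ against every full-support strategy with a unique optimal action, so the algorithm is not even strongly consistent.

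Both failures come from overlap between the signals of different actions. For games without overlap, which include dynamic pricing, we prove the conjecture under nondegeneracy conditions. Finally, we give a likelihood-ratio variant that has no hinge, keeps the threshold $\log t$, and attains the conjectured bound in every globally observable game without regularity conditions.

## 1 Introduction

Partial monitoring models repeated decisions whose losses are not observed directly. A seller who posts a price, for example, learns whether the buyer accepted it, but not how much the buyer would have paid. Multi-armed bandits and label efficient prediction are other instances. We consider finite games in which the outcomes are drawn independently from an unknown distribution, called the opponent's strategy.

The regret against a fixed strategy is governed by a testing problem. By round $t$, a good learner needs about $\log t$ nats of evidence against every strategy under which its favorite action is suboptimal. The price of the cheapest such evidence is the coefficient of $\log T$ in the regret lower bound [1, 2, 3].

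PM-DMED [1] turns this statement directly into an algorithm. It measures the evidence against a strategy $q$ by the empirical divergence $F_t(q)$ between the observed signals and those predicted by $q$. When the evidence falls below $\log t$, it buys more at the lowest estimated price. It performed best in the experiments of [1] and was conjectured there to be optimal. The proof in [1] covers only a discounted version, PM-DMED-Hinge, whose empirical performance was much worse.

Our starting point is the decomposition

$$F_t(q)=\underbrace{F_t(q)-\min F_t}_{\text{log-likelihood ratio}}+\underbrace{\min F_t}_{\text{misfit}}.$$

In a multi-armed bandit, some strategy reproduces all the empirical distributions, so the misfit is zero. If two actions observe a common quantity, their estimates of it disagree and the misfit is positive. The misfit says nothing about which action is best, but PM-DMED both accepts it as evidence and tries to buy more of it.

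### 1.1 Related work

Bartók et al. [5] classified finite stochastic games by their minimax regret. Distribution-dependent lower bounds go back to Lai and Robbins [2] and Graves and Lai [3]. For bandits, DMED [4] attains the lower bound with a threshold of about $\log t$.

**Corrections of the threshold:** algorithms for structured problems usually add a safety margin to the test. OSSB [6] and the algorithm of Van Parys and Golrezaei [7] inflate $\log t$ by a constant factor. Degenne et al. [8] add lower-order terms. These results show that a margin suffices, and leave open what happens without one.

Dong and Ma [9] obtain asymptotic optimality for general decision problems with a known horizon. They use a truncated allocation program and a likelihood-ratio test on fresh samples, and they do not need the optimal allocation to be unique. Wagenmaker and Foster [10] develop a non-asymptotic theory. To our knowledge, the conjecture on PM-DMED has remained open.

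**Contribution:** we make three contributions.

- We disprove the conjecture at strategies that satisfy the regularity conditions of [1]. Theorem 1 turns a broad class of games into counterexamples. Theorem 2 gives a game with almost linear regret, of the worst order possible at such strategies.
- We prove that the unmodified algorithm is optimal when the signals are nonredundant, under nondegeneracy conditions (Theorem 3). This covers dynamic pricing, a hard game in the minimax classification.
- We give a variant, PM-DMED-LR, that needs neither a discount nor an enlarged threshold (Theorem 5). Attaining the constant without uniqueness is not new in itself [9]. What is new is that an anytime test on all the data is safe at the threshold $\log t$.

## 2 Problem Setup

We use the model of [1]. There are $N\ge2$ actions, $M$ outcomes and $A$ symbols, a loss matrix $L$ with rows $L_i$, and a feedback matrix $H=(h_{i,z})$. If the learner selects action $i$ and the outcome is $z$, it loses $L_{i,z}$ and observes only $h_{i,z}$. The outcomes are i.i.d. with law $p^*$.

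Let $S_i$ be the signal matrix of action $i$, so that $S_iq$ is the law of its signal under a strategy $q$, and let $p_i^*=S_ip^*$. All games are *globally observable*: every $L_i-L_j$ lies in $\sum_k\mathrm{Im}\,S_k^\top$. Loss differences are therefore Lipschitz functions of $(S_iq)_i$. We write $\|\cdot\|$ for the total variation distance and $D$ for the KL divergence.

Let $\Delta_i(q)=L_i^\top q-\min_jL_j^\top q$ and $\mathcal C_i=\{q:\Delta_i(q)=0\}$. Throughout, action 1 is the unique optimal action under $p^*$. Put $\Delta_i=\Delta_i(p^*)$ and $g_k=L_k-L_1$.

Let $N_i(t)$ be the number of selections of $i$ in rounds $1,\dots,t$, and let $\hat p_i=\hat p_i(t)$ be the empirical law of the resulting signals. Then

$$\mathrm{Regret}(T)=\sum_i\Delta_iN_i(T),\qquad F_t(q)=\sum_iN_i(t)D(\hat p_i\Vert S_iq).$$

**The allocation program:** given an action $j$, signal laws $\{p_i\}$ and a strategy $p$, call $q$ an *alternative* if $q\in\mathrm{cl}(\mathcal C_j^c)$ and $S_jq=p_j$. With the convention $0\cdot\infty=0$, the program is

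$$\min_{r\ge0}\ \sum_{i\ne j}r_i\Delta_i(p)\quad\text{subject to}\quad\sum_{i\ne j}r_iD(p_i\Vert S_iq)\ge1\ \text{ for all alternatives }q.\tag{1}$$

Let $C^*$ be its value at $(1,\{p_i^*\},p^*)$. This is the coefficient in the lower bound of [1, Theorem 2]. We call an algorithm *optimal at $p^*$* if

$$\mathbb E[\mathrm{Regret}(T)]\le C^*\log T+o(\log T).\tag{2}$$

**PM-DMED:** the learner selects every action once. It then works through a sequence of lists, the first of which contains all actions. After each round, a subroutine uses all the signals received so far to *request* actions. A requested action is put on the next list unless it is still waiting in the current one.

> **Algorithm 1: subroutine of PM-DMED [1], with parameter $c>0$.**
>
> 1. Compute $\hat p\in\arg\min F_t$ and a *leader* $j\in\arg\min_iL_i^\top\hat p$. Request $j$.
> 2. Request every $i$ with $N_i(t)<c\sqrt{\log t}$.
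> 3. The *test fails* if $F_t(q)<\log t$ for some $q\in\mathrm{cl}(\mathcal C_j^c)$ with $S_jq=\hat p_j$. In that case, compute an optimal solution $r$ of (1) at $(j,\{\hat p_i\},\hat p)$, and request every $i$ with $N_i(t)<r_i\log t$.

If the program in Step 3 has no optimal solution, all actions are requested, as PM-DMED-Hinge does for infeasible programs. Our results hold for every rule for choosing among minimizers.

**Regularity:** call $k$ a *rival* if $g_k$ has a negative entry. Then $\mathrm{cl}(\mathcal C_1^c)$ is the union of the sets $\{q:g_k^\top q\le0\}$ over the rivals. A full-support strategy $p^*$ is *regular* if the following hold.

- **(R1)** The program defining $C^*$ has a unique solution $r^*$.
- **(R2)** For every rival $k$, $\min\{g_k^\top q:S_1q=p_1^*\}\ne0$.

These imply the two conditions of [1, Theorem 3]; see Appendix A.

## 3 Regret Lower Bounds for PM-DMED

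A *decoy* for $p^*$ is a strategy $q^\dagger$ whose unique optimal action $j\ne1$ satisfies $S_jq^\dagger=p_j^*$. The term is borrowed from [14]. In a Bernoulli bandit, every full-support strategy has a decoy. The same holds in dynamic pricing whenever the lowest price is suboptimal, since that price gives a constant signal. Decoys are the basic reason why exploration is needed: Karajgikar et al. [15] show that the greedy rule has bounded regret when each action's own signal determines whether it is optimal.

We *pad* a game by adding $d$ *idle* outcomes. On an idle outcome, every action has loss zero and receives a new symbol that names this outcome. A *padding of $p^*$* is a full-support strategy of the new game whose conditional law on the original outcomes is $p^*$.

Padding preserves global observability. In (1), it multiplies all gaps and all relevant divergences by the probability of a non-idle outcome. Hence it preserves both $C^*$ and regularity.

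**Theorem 1.** *Let $p^*$ have full support and a decoy. There is an integer $b$, depending only on the game and $p^*$, with the following property. For every $d\ge2b+1$, every padding of $p^*$ with $d$ idle outcomes, and every $c>0$, PM-DMED satisfies*

$$\mathbb E[\mathrm{Regret}(T)]=\Omega\big((\log T)^{(d+1)/2-b}\big).$$

*If $\log t$ is replaced in Step 3 by $\log t+\beta\log\log t$, where $0\le\beta<(d+1)/2-b$, the bound holds with the exponent reduced by $\beta$.*

The reason is as follows. Suppose that a few signals favor the decoy, and that all later exploratory rounds happen to be idle. The leader's signals show that so many idle rounds are unlikely. The misfit therefore grows and the test passes, although nothing has been learned about the losses. A misfit of $\log t$ has probability about $1/t$ times a power of $\log t$, and this power increases with $d$.

The second failure is in the allocation. In the *label efficient game with a die*, the outcome is a pair $(y,z)\in\{0,1\}\times\{1,\dots,6\}$.

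| Action | Loss | Signal |
|---|---|---|
| 1 (predict 0) | $y$ | $z$ |
| 2 (predict 1) | $1-y$ | $z$ |
| 3 (query) | $2$ | $y$ |

**Theorem 2.** *In this game, every full-support $p^*$ with $\Pr[y=1]\ne1/2$ is regular. For every such $p^*$ and every $c>0$, PM-DMED satisfies*

$$\mathbb E[\mathrm{Regret}(T)]=T\exp\big(-\Theta(\sqrt{\log T})\big).$$

*The upper bound holds at every regular strategy of every globally observable game.*

When the observed labels are balanced, both predictions appear optimal. Their estimates of the die differ slightly, so program (1) concludes that repeating them produces evidence at no cost. The difference shrinks as they are repeated, and the evidence never arrives. No label is queried until Step 2 forces a query.

Both proofs are in Appendix B. There we also show that the second failure can occur without any exact tie.

## 4 PM-DMED-LR Algorithm

Algorithm 2 keeps the main loop of PM-DMED and changes Step 3 in three ways.

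- The test subtracts the misfit. It also uses the likelihood of the leader's signals in place of the constraint $S_jq=\hat p_j$.
- The allocation is confined to a slowly growing box, as in [9]. Repeated failures therefore lead to observations of every action.
- Allocations accumulate as credits $W_i$, initially zero. This is the cumulative tracking idea of [11], which tolerates nonunique solutions [12].

> **Algorithm 2: subroutine of PM-DMED-LR, with parameter $c>0$ and $\omega_t=(\log t)^{1/8}$.**
>
> 1. Perform Steps 1 and 2 of Algorithm 1.
> 2. The *test fails* if $F_t(q)-F_t(\hat p)<\log t$ for some $q\in\mathrm{cl}(\mathcal C_j^c)$. In that case, let $r$ minimize $\sum_ir_i\Delta_i(\hat p)$ over $[1/\omega_t,\omega_t]^N$ subject to
> $$\sum_ir_iD(\hat p_i\Vert S_iq)\ge1\quad\text{for all }q\in\mathrm{cl}(\mathcal C_j^c).$$
> If this is infeasible, let $r=(1,\dots,1)$. Add $r_i/(2N\omega_t)$ to each $W_i$.
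> 3. Request every $i$ with $N_i(t)<W_i$.

The feasible set is compact, so a minimizer exists whenever it is nonempty. As in PM-DMED, the test consists of convex programs, and the allocation is a linear semi-infinite program.

## 5 Theoretical Analysis

We first identify games in which the original algorithm is optimal. The signals are *nonredundant* if, for $\phi_i\in\mathrm{Im}\,S_i^\top$, the sum $\sum_i\phi_i$ is a constant vector only when every $\phi_i$ is constant.

For a set of actions $G\ni1$ and a rival $k$, consider the polytope

$$P_{G,k}=\{(S_iq)_{i\in G}:\ q\text{ is a strategy with }g_k^\top q\le0\}.$$

We call $p^*$ *generic* if, for every such $G$ and $k$, the point $(p_i^*)_{i\in G}$ is not on the relative boundary of $P_{G,k}$. Full support, (R2) and genericity all hold outside a finite union of hyperplanes.

**Theorem 3.** *Suppose that the signals are nonredundant and that no $g_k$ with $k\ne1$ has smallest entry exactly zero. Then, for every $c>0$, PM-DMED is optimal at every regular generic $p^*$. Without (R1), its expected regret is still $O(\log T)$.*

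In dynamic pricing, price $i$ observes $\mathbf 1[z\ge i]$. For $i\ge2$, these vectors are linearly independent modulo constants. If a lost sale has positive cost, each price is the unique best response to one outcome, so every $g_k$ with $k\ne1$ has a negative entry. This gives the following.

**Corollary 4.** *(Dynamic pricing) For any number of prices and any positive cost of a lost sale, there is a finite union of hyperplanes outside which PM-DMED is optimal at every strategy satisfying (R1).*

Theorem 3 also covers Bernoulli bandits and the label efficient game without the die. Thus the irrelevant observations in Theorems 1 and 2 are what cause the failures.

**Theorem 5.** *In every globally observable game and for every $c>0$, PM-DMED-LR satisfies (2) at every $p^*$ with a unique optimal action.*

Theorem 5 requires neither full support nor regularity. Theorems 3 and 5 are proved in Appendices C and D.

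**Is the discount essential?** It cannot simply be removed. By Theorem 1, it also cannot be replaced by a bonus $\beta\log\log t$ with $\beta$ independent of the game. By Theorem 5, an algorithm that subtracts the misfit can do without it. The reason is convexity: a wrong leader passes the likelihood-ratio test only if $F_t(p^*)$ exceeds $\log t$ by a constant factor.

**What is left open:** we do not determine which redundant games are safe for PM-DMED. In particular, Theorem 3 does not cover the three-state and four-state games of [1]. Our bounds are asymptotic and the counterexamples rest on rare events, so they do not conflict with the experiments in [1]. At irregular strategies, we prove only the upper bound (2) and do not revisit the lower bound.

## A Preliminaries

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on the game, the true strategy and the parameters of the algorithm, but not on the round.

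We generate the signals of each action $i$ from its own independent i.i.d. *stream*. The empirical law of the first $m$ symbols of that stream is $\hat p_{i,m}$.

To *reweight* a full-support strategy $q$ to a signal law $p'$ of action $j$, multiply each $q_z$ by $p'_a/(S_jq)_a$, where $a=h_{j,z}$. The result $q'$ satisfies $S_jq'=p'$, and $q'\to q$ as $p'\to S_jq$.

### A.1 Properties of the main loop

The list mechanism has two properties.

- **(L1)** An action requested after round $t$ is selected within the next $2N$ rounds.
- **(L2)** For $n\ge2$, the $(n+1)$-st selection of $i$ requires a request in a round with $N_i(t)=n$.

Suppose that, up to round $T$ and outside a set $\mathcal T$ of rounds, action $i$ is requested only when $N_i(t)\le x$. Then (L2) gives

$$N_i(T)\le x+2+|\mathcal T|.\tag{3}$$

**Lemma 6.** *Let $n(t)$ be the total number of selections of a set of actions. Let $f\ge0$ satisfy $f(t+1)-f(t)\le1/(2N)$ for $t\ge t_0$. Suppose that an action of the set is requested in every round $t>t_0$ with $n(t)<f(t)$. Then $n(t)\ge f(t)-f(t_0)-1$ for all $t\ge t_0$.*

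*Proof.* Let $s$ be the last round in $[t_0,t]$ with $n(s)\ge f(s)$, or let $s=t_0$ if there is none. In both cases $n(s)\ge f(s)-f(t_0)$. By (L1),

$$n(t)-n(s)\ge\frac{t-s}{2N}-1\ge f(t)-f(s)-1.\qquad\square$$

In particular, both algorithms satisfy

$$\min_iN_i(t)\ge c\sqrt{\log t}-C.\tag{4}$$

### A.2 Concentration

Let $Y_i(t)=\max_{m\le t}mD(\hat p_{i,m}\Vert p_i^*)$ and $Y(t)=\sum_iY_i(t)$, so that $F_t(p^*)\le Y(t)$. Let $\tau$ be the least integer, at least 3, such that $Y(t)\le(\log t)^{1/4}$ for all $t\ge\tau$. Put $\Lambda=\log\tau$. For $\lambda>0$, call round $t$ *$\lambda$-exceptional* if $F_t(p^*)>(1+\lambda)\log t$.

The next bound is of a standard type. We prove it because the prefactor must be polylogarithmic in $t$.

**Lemma 7.** *For $t\ge3$ and $y\ge0$,*

$$\Pr[Y(t)\ge y]\le C(\log t)^N(1+y)^{N(A+1)}e^{-y}.$$

*Consequently, $\mathbb E\Lambda<\infty$, and the expected number of $\lambda$-exceptional rounds is finite for every $\lambda>0$.*

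*Proof.* Fix $i$ and $y>0$. Suppose that $m\le t$ is the first index with $mD(\hat p_{i,m}\Vert p_i^*)\ge y$, and write $p'=\hat p_{i,m}$. This quantity is a maximized log-likelihood ratio, so one symbol increases it by at most a constant. Hence $mD(p'\Vert p_i^*)\le y+C$.

Let $h$ be the least power of two with $h^2\ge m$. Set $u_a=(\lceil h\sqrt{p'_a}\rceil/h)^2$ and $q=u/\sum_au_a$. Using $\log x\le x-1$, and summing over the support of $p'$,

$$D(p'\Vert q)\le\sum_a\frac{(u_a-p'_a)^2}{u_a}\le4\sum_a\big(\sqrt{u_a}-\sqrt{p'_a}\big)^2\le\frac{4A}{m}.$$

The log-likelihood ratio of $q$ to $p_i^*$ on the first $m$ symbols is therefore at least $y-4A$.

Since $\sum_a(\sqrt{p'_a}-\sqrt{p^*_{i,a}})^2\le D(p'\Vert p_i^*)$, we have $h|\sqrt{p'_a}-\sqrt{p^*_{i,a}}|\le2\sqrt{y+C}$. Thus $q$ belongs to a deterministic list of at most $C(\log t)(1+y)^A$ laws. Ville's maximal inequality for each law on this list gives

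$$\Pr[Y_i(t)\ge y]\le C(\log t)(1+y)^Ae^{-y}.$$

The $Y_i(t)$ are independent. For $y\ge N$, a union bound over nonnegative integer vectors with sum $\lfloor y\rfloor-N$ proves the stated inequality. For smaller $y$ it is trivial.

The inequality is summable in $t$ at $y=(1+\lambda)\log t$. Also,

$$\Pr[\Lambda>x]\le\sum_{l\ge x-2}\Pr\big[Y(e^{l+1})>l^{1/4}\big]$$

for large $x$, and the right-hand side is integrable in $x$. $\square$

Define the estimation error

$$e_t=\max_i\max\{\|\hat p_i-p_i^*\|,\ \|S_i\hat p-p_i^*\|\}.$$

Pinsker's inequality, the bound $F_t(\hat p)\le F_t(p^*)$ and the monotonicity of $Y$ give

$$e_t^2\le\frac{2F_t(p^*)}{\min_iN_i(t)},\qquad F_t(p^*)\le\max\{\Lambda,\log t\}^{1/4}.\tag{5}$$

### A.3 Properties of the allocation program

Let $p^*$ be regular. If the minimum in (R2) is positive for a rival $k$, then by compactness $g_k^\top q>0$ whenever $S_1q$ is near $p_1^*$. If it is negative, mixing a minimizer with $p^*$ gives a full-support strategy $q_k^\circ$ with $S_1q_k^\circ=p_1^*$ and $g_k^\top q_k^\circ<0$.

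For small $\delta\ge0$, mixing with $q_k^\circ$ therefore approximates every point of $\mathrm{cl}(\mathcal C_1^c)$ in the convex set $\{q:D(p_1^*\Vert S_1q)\le\delta\}$ by interior points of $\mathcal C_1^c$ in that set. This is Condition 2 of [1]. Condition 1 is (R1).

The following version of [1, Theorem 6] suffices for us.

**Lemma 8.** *Let $p^*$ be regular and $\epsilon>0$. If $e_t$ is small enough, then the leader is action 1, program (1) at $(1,\{\hat p_i\},\hat p)$ has an optimal solution, and every optimal solution satisfies $r_i\le r_i^*+\epsilon$ for all $i\ne1$.*

*Proof.* The estimated gaps converge to the true ones as $e_t\to0$. This gives the claim about the leader.

Mix any alternative with the corresponding $q_k^\circ$, reweighted to $\hat p_1$. By convexity of $D$, the constraints in (1) may then be restricted to full-support alternatives in $\mathcal C_1^c$. These constraints have finite coefficients, so the feasible set is closed. The same restriction is valid at $p^*$.

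For each $\epsilon'>0$, the vector $(1+\epsilon')r^*$ is feasible once $e_t$ is small. Otherwise, compactness and lower semicontinuity of $D$ would give an alternative at $p^*$ whose constraint $r^*$ violates. Optimal solutions therefore exist, are bounded, and cost at most $C^*+o(1)$.

Let $r$ be a limit of such solutions as $e_t\to0$. Every full-support $q\in\mathcal C_1^c$ with $S_1q=p_1^*$ is the limit of its reweightings to $\hat p_1$. So $r$ satisfies the constraint of $q$, and is feasible at $p^*$. By (R1), $r=r^*$. $\square$

## B Proof: Regret Lower Bounds

*Proof of Theorem 1.* We treat the threshold $\ell(t)=\log t+\beta\log\log t$, which includes the case $\beta=0$.

**Notation:** let $q^\dagger$ be a decoy with optimal action $j$. After mixing it slightly with $p^*$, we may assume that it has full support. Choose $\eta>0$ such that $j$ is uniquely optimal at every $q$ with $\max_i\|S_iq-S_iq^\dagger\|\le\eta$.

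Choose $b$ and, for each $i\ne j$, a word $w_i$ of $b$ original symbols whose empirical law $\bar w_i$ satisfies

$$\sum_{i\ne j}D(\bar w_i\Vert S_iq^\dagger)<\eta^2/2.\tag{6}$$

These choices do not involve the padding.

Each padded outcome has one of $d+1$ *types*: it is either non-idle or one of the $d$ idle outcomes. Every action reveals the type. Let $\sigma$ be the true law of the type, and let $\hat\sigma_i$ be its empirical law under action $i$. Put

$$n_t=\sum_{i\ne j}N_i(t),\qquad X_t=\sum_{i\ne j}N_i(t)D(\hat\sigma_i\Vert\sigma).$$

Let $\mathcal J$ be the event that, for all $m\ge m_0$, the empirical law of the first $m$ symbols of stream $j$ is within $m^{-1/4}$ of the true law. By Hoeffding's inequality, we can fix $m_0$ with $\Pr[\mathcal J]\ge1/2$.

In the first three steps, assume that $\mathcal J$ holds and that each stream $i\ne j$ consists of $w_i$ followed by idle symbols only. All constants are uniform over such streams.

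**First step (the leader is $j$):** write a padded strategy as a law on types together with a conditional law $q$ on the original outcomes. By the chain rule, $F_t$ splits into two terms that can be minimized separately. The first is minimized by the pooled empirical law of the types, which gives positive mass to the non-idle type. Once all the words $w_i$ have been read, the second is

$$b\sum_{i\ne j}D(\bar w_i\Vert S_iq)+N_j^\circ D(\hat p_j^\circ\Vert S_jq).\tag{7}$$

Here $N_j^\circ$ and $\hat p_j^\circ$ are the number and the empirical law of the non-idle signals of $j$.

By (4) and $\mathcal J$, there is a constant $t_0$ such that for $t\ge t_0$ all the words have been read, $N_j^\circ\ge b$, and $\hat p_j^\circ$ is as close to $p_j^*=S_jq^\dagger$ as we wish. Reweighting $q^\dagger$ to $\hat p_j^\circ$ and using (6) shows that the minimum of (7) is below $b\eta^2/2$.

By Pinsker's inequality, each minimizer $q$ satisfies $\|S_iq-S_iq^\dagger\|\le\eta$ for all $i$. So $j$ is the unique leader for $t\ge t_0$. By (L1), $N_j(t)\ge\gamma t$ for large $t$.

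**Second step ($X_t\le\ell(t)+C$):** every alternative has type law $\hat\sigma_j$. By data processing and $\mathcal J$, for large $t$ its empirical divergence is at least

$$\sum_{i\ne j}N_i(t)D(\hat\sigma_i\Vert\hat\sigma_j)\ge X_t-Cn_tt^{-1/4}.$$

For $i\ne j$, the non-idle frequency is $b/N_i(t)$, which tends to zero by (4). Hence $n_t\le CX_t$ for large $t$. There is therefore a constant $t_1\ge t_0$ such that a failed test in a round $u\ge t_1$ implies $X_u\le\ell(u)+C$.

Fix $t\ge t_1$. Let $u$ be the last failure in $[t_1,t]$, or let $u=t_1$ if there is none. After round $u$, an action $i\ne j$ is requested only by Step 2. By (L2) and (4),

$$n_t-n_u\le C\big(\sqrt{\log t}-\sqrt{\log u}+1\big).$$

Each selection increases $X$ by at most a constant, so

$$X_t\le\ell(u)+C\sqrt{\log t-\log u}+C\le\ell(t)+C.$$

**Third step ($n_t\ge\gamma\log t$):** for large $t$, the true padded strategy, reweighted to $\hat p_j$, is an alternative whose coordinates are bounded below. Its empirical divergence is at most $Cn_t$. So the test fails whenever $Cn_t<\log t$.

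A failure always requests an action other than the leader, since an optimal $r$ is feasible and $(N_i(t)/\ell(t))_{i\ne j}$ is not. Lemma 6 now gives $n_t\ge\gamma\log t$ for large $t$.

**Last step (change of measure):** let $\mathbb P$ be the true law of the streams. Define $\mathbb Q$ by leaving stream $j$ unchanged and generating the others independently as follows. Stream $i$ starts with $w_i$ and continues with the Krichevsky–Trofimov mixture [13] on the $d$ idle symbols.

A continuation of length $m\ge1$ with symbol counts $m_1,\dots,m_d$ has $\mathbb Q$-probability

$$\frac{\Gamma(d/2)\prod_l\Gamma(m_l+1/2)}{\pi^{d/2}\,\Gamma(m+d/2)}\le Cm^{-(d-1)/2}\prod_l\Big(\frac{m_l}{m}\Big)^{m_l}.$$

The inequality follows from Stirling's formula, which gives $\Gamma(x+1/2)\le Cx^xe^{-x}$ for all $x\ge0$.

With $n=b+m$, the $\mathbb P$-probability of the whole prefix is a positive constant times

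$$e^{-nD(\hat\sigma_i\Vert\sigma)}\Big(\frac bn\Big)^b\Big(1-\frac bn\Big)^{n-b}\prod_l\Big(\frac{m_l}{m}\Big)^{m_l},$$

and $(1-b/n)^{n-b}\ge e^{-b}$.

Condition on the learner's internal randomness and on a stream $j$ in $\mathcal J$. The probability of a history of length $t$ is then the product of the probabilities of the prefixes that it reads. For large $t$, every history of positive $\mathbb Q$-probability has leader $j$ in round $t$ and satisfies

$$\frac{\mathbb P[\text{history}]}{\mathbb Q[\text{history}]}\ge\gamma e^{-X_t}\prod_{i\ne j}N_i(t)^{(d-1)/2-b}\ge\frac{\gamma}{t}(\log t)^{(d-1)/2-b-\beta}.$$

The last inequality uses $d\ge2b+1$ and the second and third steps.

Summing over these histories and using $\Pr[\mathcal J]\ge1/2$ gives a lower bound of the same form on the probability that $j$ leads in round $t$. By (L1), $2N\cdot N_j(T)$ is at least the number of rounds $t\le T-2N$ in which $j$ leads. Summing over $t$ proves the theorem. $\square$

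*Proof of Theorem 2.* By symmetry, let $\theta=\Pr[y=1]<1/2$. The only rival is action 2, and the minimum in (R2) is $-1$. Action 2 gives no information about any alternative. The unique optimal allocation is therefore $r_2^*=0$ and $r_3^*=1/\mathrm{kl}(\theta,1/2)$, where $\mathrm{kl}$ is the Bernoulli divergence. Hence $p^*$ is regular.

**Upper bound:** take any regular strategy of any globally observable game. By (4), (5) and Lemma 8, there is $\delta>0$ such that, for large $t$, the inequality $F_t(p^*)\le\delta\sqrt{\log t}$ allows a request of $i\ne1$ only if $N_i(t)\le C\log t$.

By Lemma 7, this inequality fails with probability at most $Ce^{-\delta\sqrt{\log t}/2}$. Summing over $t$ and applying (3) gives $\mathbb E[\mathrm{Regret}(T)]\le Te^{-\gamma\sqrt{\log T}}$ for large $T$.

**Lower bound:** a multinomial law with $m$ trials and six positive cell probabilities has largest atom $O(m^{-5/2})$. Hence

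$$\Pr[\hat p_{1,m}=\hat p_{2,m'}]\le C\max\{m,m'\}^{-5/2},$$

which is summable over all pairs $(m,m')$. Together with Lemma 7, this gives a constant $m_0$ for which the event

$$\mathcal D=\Big\{\hat p_{1,m}\ne\hat p_{2,m'}\ \ \forall m,m'\ge m_0,\quad Y_1(t)+Y_2(t)\le(\log t)^{1/4}\ \ \forall t\ge m_0\Big\}$$

has probability at least $1/2$.

Let $T$ be large. Let $n$ be the largest even integer with $n\le c\sqrt{\log T}$, and put $T'=\lfloor e^{n^2/c^2}\rfloor$. Then $Te^{-C\sqrt{\log T}}\le T'\le T$.

Let $\mathcal B$ be the event that exactly half of the first $n$ labels in stream 3 equal 1. It is independent of $\mathcal D$ and has probability at least $(\theta(1-\theta))^{n/2}$. We work on $\mathcal B\cap\mathcal D$.

Consider a round $t\le T'$ with $N_3(t)=n$. The estimated probability of $y=1$ is $1/2$, so the leader $j$ is 1 or 2. Let $o$ be the other prediction, and put $\xi=D(\hat p_o\Vert\hat p_j)$.

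Since $t\ge n$ is large, (4) and $\mathcal D$ show that both counts exceed $m_0$ and that the coordinates of both empirical laws are bounded below. Thus

$$0<\xi\le C\|\hat p_1-\hat p_2\|^2\le C(\log t)^{1/4}\Big(\frac1{N_1(t)}+\frac1{N_2(t)}\Big).\tag{8}$$

An alternative may have label probability $1/2$. So the test fails exactly when $N_o(t)\xi<\log t$, and program (1) reads

$$\min\ \tfrac32r_3\quad\text{subject to}\quad r_o\xi\ge1,\quad r\ge0.$$

Every optimal solution has $r_3=0$ and $r_o\ge1/\xi$. This has two consequences.

- Action 3 is not requested. It is not the leader, it satisfies $N_3(t)\ge c\sqrt{\log t}$, and it receives no allocation.
- If $N_2(t)\le N_1(t)$, action 2 is requested. Either it is the leader, or (8) makes the test fail, and then $N_2(t)<r_2\log t$.

By the first consequence and (L2), $N_3(t)\le n$ up to round $T'$. On the other hand, Step 2 requests action 3 whenever $t>e^{(n-1)^2/c^2}$ and $N_3(t)<n$. Hence $N_3(t)=n$ throughout $[T'/2,T']$.

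In this interval, either $N_2(t)>N_1(t)$ at some time, or action 2 is requested in every round. In both cases $N_2(T')\ge\gamma T'$. Therefore

$$\mathbb E[\mathrm{Regret}(T)]\ge\gamma T'\Pr[\mathcal B\cap\mathcal D]\ge Te^{-C\sqrt{\log T}}.\qquad\square$$

**Exact ties are not needed:** change the losses of actions 1 and 2 to $(1-\vartheta)y$ and $\vartheta(1-y)$, and let $\theta<\vartheta$. Choose an irrational $\vartheta\in(0,1)$ such that $|\vartheta-l/n|\le e^{-n^3}$ for infinitely many pairs of integers $(l,n)$. The estimated losses are then never tied.

For such a pair, let $\mathcal B$ be the event of exactly $l$ ones, and put $\varepsilon=|\vartheta-l/n|$. In program (1), action 3 gives $O(\varepsilon^2)$ evidence per unit cost, and action $o$ gives $\xi/\varepsilon$. Distinct empirical laws satisfy $\xi\ge t^{-4}$, so for large $n$ and $t\le T'$ the unique solution has $r_3=0$. The test statistic changes by only $O(n\varepsilon^2)$. The same lower bound therefore holds along the horizons $T=\lfloor e^{n^2/c^2}\rfloor$.

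## C Optimality of PM-DMED

Call a round *troubled* if the leader is not action 1 or the test fails.

**Lemma 9.** *Under the assumptions of Theorem 3, with or without (R1), there are $\lambda,K>0$ such that every troubled round $t$ that is not $\lambda$-exceptional requests an action with $N_i(t)\le K\log t$.*

*Proof of Theorem 3.* By (L1), an action is requested in at most $2N$ rounds at any one value of its count. Lemma 9 thus bounds the number of troubled rounds up to $t$ by $2N^2K\log t$ plus the number of exceptional rounds.

In untroubled rounds, only Step 2 requests suboptimal actions. Lemma 7 and (3) now give the $O(\log T)$ bound.

Assume (R1) and fix $\epsilon>0$. By (4), (5) and Lemma 8, there is a constant $t_\epsilon$ such that, for $\max\{\tau,t_\epsilon\}\le t\le T$, a request of $i\ne1$ implies

$$N_i(t)\le(r_i^*+\epsilon)\log T+c\sqrt{\log T}.$$

The same holds in every untroubled round. The expected number of troubled rounds before $\max\{\tau,t_\epsilon\}$ is at most $t_\epsilon+2N^2K\,\mathbb E\Lambda+C$, which is finite. By (3),

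$$\mathbb E[N_i(T)]\le(r_i^*+\epsilon)\log T+O(\sqrt{\log T}).$$

Multiply by $\Delta_i$, sum over $i\ne1$, and let $\epsilon\to0$. $\square$

*Proof of Lemma 9.* We use the following observation. If an alternative $q$ has $F_t(q)<\log t$, then

$$\text{either all actions are requested, or some }i\text{ with }S_iq\ne\hat p_i\text{ is requested.}\tag{9}$$

Indeed, the test fails, and every feasible $r$ satisfies $\sum_{i\ne j}(r_i\log t-N_i(t))D(\hat p_i\Vert S_iq)>0$. We will construct such an alternative that fits every heavily sampled action exactly.

**Consequences of nonredundancy:** let $V$ be the space of zero-sum vectors in $\mathbb R^M$. Nonredundancy says that no nonzero linear functional on $\prod_iS_iV$ vanishes on the image of $v\mapsto(S_iv)_i$. This map is therefore onto and has a linear right inverse. Here $S_iV$ consists of all zero-sum vectors on the symbols of row $i$.

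Since $p^*$ has full support, there is $\lambda\in(0,1/2)$ with the following property. Every family of signal laws within $\lambda$ of $\{p_i^*\}$ is realized by a strategy at which action 1 is uniquely optimal.

Apply this to the laws $(1-\lambda)p_i^*+\lambda\hat p_i$. By convexity, a round that is not $\lambda$-exceptional satisfies

$$F_t(\hat p)\le(1-\lambda)F_t(p^*)\le(1-\lambda^2)\log t.\tag{10}$$

**Heavy and light actions:** let $B$ be a sufficiently large constant, and define

$$K_0=1,\qquad K_{m+1}=BK_m^2,\qquad R=K_{N+1},\qquad K=R^2\big(1+N\max_{i,q}\Delta_i(q)\big).$$

Suppose for a contradiction that round $t$ is troubled and not exceptional, and that every requested action has $N_i(t)>K\log t$.

For some $m\in\{0,\dots,N\}$, none of the $N$ ratios $N_i(t)/\log t$ lies in $(K_m,K_{m+1}]$. Let $G$ be the set of actions whose ratio exceeds $K_{m+1}$, and call the other actions *light*. All requested actions, including the leader, belong to $G$.

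Put $\eta=K_{m+1}^{-1/2}$, so that $\eta K_m=B^{-1/2}$. Pinsker's inequality gives

$$\|S_iq-\hat p_i\|\le\eta\quad\text{for }i\in G\text{ whenever }F_t(q)\le2\log t.\tag{11}$$

In particular, this applies to $p^*$ and $\hat p$.

If $G$ contained all actions, (11) and global observability would make the leader action 1 and make the test pass. So there is a light action, and not all actions are requested. By (9), it suffices to find an alternative $q$ with

$$F_t(q)<\log t\quad\text{and}\quad S_iq=\hat p_i\ \text{ for all }i\in G.\tag{12}$$

**Case 1 (the leader is not action 1):** take $B$ large enough that $\eta\le\lambda$. Choose $q$ with $S_iq=\hat p_i$ for $i\in G$, and $S_iq=(1-\lambda)p_i^*+\lambda\hat p_i$ otherwise. Action 1 is uniquely optimal at $q$, so $q$ is an alternative. Moreover, $F_t(q)\le(1-\lambda)F_t(p^*)<\log t$, which gives (12).

**Case 2 (the leader is action 1 and the test fails):** we first find a strategy $u$ and a rival $k$ such that

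$$g_k^\top u\le\eta,\qquad\max_{i\in G}\|S_iu-\hat p_i\|\le\eta,\qquad\sum_{i\notin G}N_i(t)D(\hat p_i\Vert S_iu)\le(1-\lambda^2)\log t.\tag{13}$$

Suppose that $\Delta_k(\hat p)\le1/R$ for some $k\ne1$. The smallest entry of $g_k$ is nonzero, so $k$ is a rival when $B$ is large. Then $u=\hat p$ satisfies (13), by (10) and (11).

Otherwise, $\Delta_i(\hat p)>1/R$ for all $i\ne1$. Since not all actions are requested, an optimal allocation $r$ exists. Since the test fails, some $i\ne1$ has $r_i>N_i(t)/\log t$. This action is requested, so $r_i>K$.

The cost of $r$ thus exceeds $K/R$, which exceeds the cost of the constant allocation $(R,\dots,R)$. The constant allocation must be infeasible. Hence some alternative $u$ has $\sum_iD(\hat p_i\Vert S_iu)<1/R\le\eta^2$. This $u$ satisfies (13), because $K_m\eta^2\le1/B$.

It remains to turn (13) into (12). Mixing $u$ with weight $O(\eta)$ on an outcome where $g_k$ is negative shows that $(p_i^*)_{i\in G}$ is within $O(\eta)$ of $P_{G,k}$. There are finitely many pairs $(G,k)$, so for large $B$ this point belongs to $P_{G,k}$. By genericity, it lies in the relative interior.

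Linear maps send relative interiors onto relative interiors. Hence there is a full-support strategy $q^\circ$, depending only on $(G,k)$, with $g_k^\top q^\circ<0$ and $S_iq^\circ=p_i^*$ for $i\in G$.

Let $\mu=C_1\eta$, where the constant $C_1$ is chosen below. Using the right inverse, choose $v\in V$ with

$$S_iv=\frac{\hat p_i-(1-\mu)S_iu-\mu p_i^*}{\mu}\qquad(i\in G).$$

By (11) and (13), the numerator has norm at most $\eta$. So $v$ can be taken of size $O(1/C_1)$.

Fix $C_1$, independently of $B$, so large that $q^\circ+v$ is a strategy and $C_1g_k^\top(q^\circ+v)<-1$. Then take $B$ large enough that $\mu\le1/2$, and set

$$q=(1-\mu)u+\mu(q^\circ+v).$$

This strategy has $g_k^\top q<0$ and fits every action in $G$ exactly. Since $q\ge(1-\mu)u$ coordinatewise, $D(\hat p_i\Vert S_iq)\le D(\hat p_i\Vert S_iu)+2\mu$. Therefore

$$F_t(q)\le(1-\lambda^2+2\mu NK_m)\log t=\big(1-\lambda^2+2C_1NB^{-1/2}\big)\log t.$$

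For large $B$ this is less than $\log t$. So (12) holds, which is a contradiction. $\square$

## D Optimality of PM-DMED-LR

The following comparison is uniform in the second argument of the divergence. It replaces continuity of the optimal allocation.

**Lemma 10.** *Fix a law $p$ on a finite set and $\epsilon\in(0,1)$. There is $C_\epsilon$ such that, for all $p'$ sufficiently close to $p$ with $\mathrm{supp}\,p'\subset\mathrm{supp}\,p$, and for all $q$,*

$$(1-\epsilon)D(p\Vert q)-C_\epsilon\|p'-p\|^2\le D(p'\Vert q)\le(1+\epsilon)D(p\Vert q)+C_\epsilon\|p'-p\|^2.$$

*Proof of Theorem 5.* Write $D_i^*(q)=D(p_i^*\Vert S_iq)$ and $\mathcal Q=\mathrm{cl}(\mathcal C_1^c)$. By global observability, $\sum_iD_i^*$ is bounded away from zero on $\mathcal Q$, so $C^*<\infty$. Fix a small $\epsilon>0$.

Choose $r$ feasible in the program defining $C^*$, with cost at most $C^*+\epsilon$. For $i\ne1$, put $\bar r_i=(1+4\epsilon)r_i+\epsilon$. The sets

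$$\Big\{q\in\mathcal Q:\ mD_1^*(q)+\sum_{i\ne1}\bar r_iD_i^*(q)\le1+3\epsilon\Big\},\qquad m=1,2,\dots,$$

are compact and decreasing, and their intersection is empty. So one of them is empty. Taking $\bar r_1$ to be its index gives

$$\sum_i\bar r_iD_i^*(q)\ge1+3\epsilon\quad(q\in\mathcal Q),\qquad\sum_i\bar r_i\Delta_i\le C^*+O(\epsilon).\tag{14}$$

Choose $\delta>0$ small in terms of $\epsilon$ and $\bar r$, and then choose $t_0$ large. Call round $t$ *accurate* if $t\ge t_0$ and $\omega_te_t^2\le\delta$. In an accurate round, the leader is action 1.

Credits grow by at most $1/(2N)$ per round, so Lemma 6 gives

$$N_i(t)\ge W_i(t)-1.\tag{15}$$

**First step (inaccurate failures):** by (4) and (5), every round $t\ge\max\{\tau,t_0\}$ has $\omega_te_t^2\le C(\log t)^{-1/8}$ and is therefore accurate.

Before $\tau$, each failure gives every action a credit of at least $1/(2N\Lambda^{1/4})$. In these rounds, (5) gives $\omega_te_t^2\le2\Lambda^{3/8}/\min_iN_i(t)$. By (15), the number of inaccurate rounds in which the test fails is at most

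$$t_0+2N\Lambda^{1/4}\big(2\Lambda^{3/8}/\delta+1\big).$$

Its expectation is finite by Lemma 7.

**Second step (wrong leaders):** fix $\lambda\in(0,1)$ such that action 1 is uniquely optimal at $(1-\lambda)p^*+\lambda p$ for every strategy $p$.

Suppose that a leader $j\ne1$ passes the test. Then $q=(1-\lambda)p^*+\lambda\hat p$ lies in $\mathcal C_j^c$, and convexity gives

$$\log t\le F_t(q)-F_t(\hat p)\le(1-\lambda)\big(F_t(p^*)-F_t(\hat p)\big)\le(1-\lambda)F_t(p^*).$$

The round is therefore $\lambda$-exceptional. Together with the first step and Lemma 7, this shows that the expected number of rounds with a wrong leader is finite.

**Third step (accurate failures):** let $r(t)$ be the allocation computed in an accurate round in which the test fails. By (14), Lemma 10 and the choice of $\delta$ and $t_0$, the vector $\bar r$ is feasible in this round. Also, $\Delta_i(\hat p)$ is within a factor $1\pm\epsilon$ of $\Delta_i$ for $i\ne1$. Hence

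$$\sum_ir_i(t)\Delta_i\le C^*+O(\epsilon).\tag{16}$$

The feasibility of $r(t)$ and Lemma 10 give, for all $q\in\mathcal Q$,

$$\sum_ir_i(t)D_i^*(q)\ge\frac{1-C_\epsilon N\omega_te_t^2}{1+\epsilon}\ge1-2\epsilon.$$

Let $E_t$ be the sum of $1/(2N\omega_u)$ over the accurate failures $u\le t$. Summing the last inequality with these weights yields

$$\sum_iW_i(t)D_i^*(q)\ge(1-2\epsilon)E_t\qquad(q\in\mathcal Q).\tag{17}$$

In an accurate failure $t$, some $q\in\mathcal Q$ has $F_t(q)<\log t+F_t(p^*)$. Lemma 10 and Pinsker's inequality then give

$$(1-\epsilon)\sum_iN_i(t)D_i^*(q)\le\log t+(1+C_\epsilon)F_t(p^*).$$

By (4) and (15), $W_i(t)\le(1+\epsilon)N_i(t)$ for $t\ge t_0$. Apply these bounds, (17) and (5) at the last accurate failure up to $T$. We obtain

$$E_T\le(1+O(\epsilon))\Big(\log T+(1+C_\epsilon)(\Lambda+\log T)^{1/4}\Big).\tag{18}$$

**Last step:** unless it is the leader, an action $i\ne1$ is requested up to round $T$ only when $N_i(t)\le W_i(T)+c\sqrt{\log T}$. By (3) and the second step,

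$$\mathbb E[\mathrm{Regret}(T)]\le\sum_i\Delta_i\,\mathbb E[W_i(T)]+O(\sqrt{\log T}).$$

Inaccurate failures contribute $O(1)$ to the sum. By (16), accurate failures contribute at most $(C^*+O(\epsilon))\,\mathbb E[E_T]$. Thus (18) gives

$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Regret}(T)]}{\log T}\le C^*+O(\epsilon).$$

Letting $\epsilon\to0$ completes the proof. $\square$

*Proof of Lemma 10.* For $p'$ close to $p$, the two supports coincide. We may therefore assume that $D_0=D(p\Vert q)$ is finite.

On the support, put $x_a=\log(q_a/p_a)$. Then $\sum_ap_a(e^{x_a}-1-x_a)\le D_0$, and every term is nonnegative. Hence $|x_a|\le C(\sqrt{D_0}+D_0)$.

The identity

$$D(p'\Vert q)-D_0=D(p'\Vert p)-\sum_a(p'_a-p_a)x_a$$

now gives

$$|D(p'\Vert q)-D_0|\le C\|p'-p\|^2+C\|p'-p\|\big(\sqrt{D_0}+D_0\big).$$

When $C\|p'-p\|\le\epsilon/2$, the inequality of arithmetic and geometric means bounds the right-hand side by $\epsilon D_0+C_\epsilon\|p'-p\|^2$. $\square$
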